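# An Elementary Proof of Asymptotic Normality for Random Perturbation with Non-Identity Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu (2020) established a Gaussian limit law for two-query stochastic approximation whose random perturbations have a non-identity covariance. The known proof rests on the Kushner–Clark theorem and on Fabian's central limit theorem. We give a short, self-contained proof that uses neither. Almost sure convergence comes from one descent inequality, applied to small modifications of the loss. The limit law comes from one telescoping sum of normalized characteristic functions. Beyond calculus and standard inequalities, we use only Doob's supermartingale convergence theorem and Lévy's continuity theorem.

**Keywords:** stochastic approximation, simultaneous perturbation, gradient-free methods, asymptotic normality

## 1. Introduction

Stochastic approximation (SA) can minimize a function that is observed only through noisy values. The gradient is replaced by differences, taken along the coordinate axes [7, 2] or along one random direction [13]. Zhu [14] lets the covariance of that direction depend on the past. Choosing an inverse Hessian estimate as the covariance gives Hessian-aided random perturbation (HARP). The main result, [14, Theorem 3], identifies the rate and the limit law of the iterates, and the theoretical case for HARP is read off from it. This note reproves that theorem, together with the almost sure convergence on which it depends.

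The setting is as follows. We seek a minimizer $\theta^*$ of a differentiable loss $L(\theta)=\mathbb E[\ell(\theta,\omega)]$ on $\mathbb R^d$ through the recursion

$$
\theta_{k+1}=\theta_k-a_k\hat g_k,\qquad 
\hat g_k=\frac{\ell(\theta_k+c_k\Delta_k,\omega_k^+)-\ell(\theta_k-c_k\Delta_k,\omega_k^-)}{2c_k}\,m_k(\Delta_k). \tag{1}
$$

The samples $\omega_k^\pm$ are independent and identically distributed, and the perturbation $\Delta_k$ has covariance $\Sigma_k^{-1}$. HARP takes $m_k(\Delta)=\Sigma_k\Delta$, as do the three classical randomized schemes reviewed in [14, Sect. 1.1].

### 1.1. Prior Work and Our Contribution

The proof in [14] follows the plan of Spall [13]. It estimates the bias and variance of $\hat g_k$ and then invokes general theorems for two separate tasks.

The first task is convergence. It is settled by the ODE method of Kushner and Clark [9] or, under an alternative assumption, by almost-supermartingale arguments [12]. Proofs for gradient methods that avoid the ODE typically obtain $\liminf\|\nabla L(\theta_k)\|=0$ first. They then need an analysis of excursions to turn the lower limit into a limit [1, 10].

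The second task is normality. It is settled by Fabian's theorem [4], whose proof is presented in detail, in dimension one, by Renlund [11]. Another route linearizes the recursion and applies a central limit theorem for martingale arrays [5]. Recent work [6, 8] obtains finite-time Wasserstein bounds, under further hypotheses, by comparison with a discrete Ornstein–Uhlenbeck process.

Our contribution is a direct argument for each task. Section 3.4 lists the steps that disappear.

Several ingredients are borrowed. Lemma 1 is the usual Taylor computation [13, 14]. Compensating summable errors to obtain a supermartingale is the idea of [12], and our treatment of A.4′ below is essentially that of [14]. The one-step expansion of the characteristic function, with an error proportional to the frequency, is Fabian's [4, 11]. Dividing by a Gaussian characteristic function is familiar from martingale limit theory [3], and following a contracting frequency is the discrete method of characteristics for the Ornstein–Uhlenbeck equation. All of these ingredients are proved here in the form needed.

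### 1.2. Notation Convention

**Matrices and derivatives.** The symbol $\|\cdot\|$ is the Euclidean or spectral norm. We write $g=\nabla L$, $H=\nabla^2L$ and $g_k=g(\theta_k)$. The third derivative at $\theta$ in direction $\Delta$ is $L^{(3)}(\theta)\Delta^{\otimes3}$. The $k$th *query segment* is $[\theta_k-c_k\Delta_k,\theta_k+c_k\Delta_k]$, and the $k$th *step* is the segment $[\theta_k,\theta_{k+1}]$.

**Probability.** The history $\mathcal F_k$ determines $\theta_k$, $\Sigma_k$, the map $m_k(\cdot)$ and all earlier draws. Put $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$ and abbreviate $m_k=m_k(\Delta_k)$. Let $\varepsilon_k^\pm$ be the errors $\ell-L$ in the two queries, and let $\varepsilon_k=\varepsilon_k^+-\varepsilon_k^-$. The bias and noise of the gradient estimate are
$$
\beta_k=\mathbb E_k\hat g_k-g_k,\qquad \xi_k=\hat g_k-\mathbb E_k\hat g_k .
$$

**Constants.** The letter $C$ denotes a deterministic constant that is independent of $k$ and may change from line to line.

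## 2. Motivation and Description of the Proof

**Convergence.** The descent argument shows that $L(\theta_k)$ converges. It has some slack, because it works for any function whose gradient is within $\|g\|/2$ of $g$. So if $\|\nabla f\|\le C\|g\|$, it works for $L+sf$ with small $s>0$, and subtraction shows that $f(\theta_k)$ converges. The choice $f=\|g\|^2$ gives $g_k\to0$. A bump function centered at $\theta^*$ then gives $\theta_k\to\theta^*$.

**Normality.** Let $\Phi_k$ be the characteristic function of the rescaled error, divided by that of the claimed limit. One iteration replaces a frequency $u$ by a slightly shorter frequency $u'$. The Lyapunov equation for the limiting covariance cancels the first-order change in $\Phi_k$, leaving
$$
|\Phi_{k+1}(u)-\Phi_k(u')|\le o(1)\,\big(\|u\|-\|u'\|\big).
$$
The right side telescopes as the frequency shrinks to the origin, where every $\Phi_k$ equals $1$.

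## 3. Convergence Result

We keep the labels of [14], except that each clause of its A.6 is listed with the object it concerns. All proofs are in Appendix A.

### 3.1. Bias and Variance of $\hat g_k$

**Assumption A.1 (Loss).** $L$ is $C^3$ on an open set $U\ni\theta^*$, and $H(\theta^*)\succ0$. For some $K$, almost surely, $U$ contains the limit points of the iterates and the query segments with $k\ge K$, and $\|L^{(3)}\|\le C$ on those segments.

**Assumption A.2 (Perturbation).** Given $\mathcal F_k$, the vector $\Delta_k$ has mean zero and covariance $\Sigma_k^{-1}$, and $\Sigma_k\to\Sigma\succ0$ in probability. For some $p>2$,
$$
\mathbb E_k[m_k\Delta_k^\top]=I,\qquad \mathbb E_k\big[\|\Delta_k\|^6\|m_k\|^2\big]\le C,\qquad \mathbb E_k\|m_k\|^p\le C .
$$

**Assumption A.3 (Noise).** $\mathbb E[\varepsilon_k\mid\mathcal F_k,\Delta_k]=0$ and $\mathbb E[|\varepsilon_k|^p\mid\mathcal F_k,\Delta_k]\le C$.

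**Lemma 1.** *Assume A.1–A.3 and $c_k\to0$. Then $c_k\Delta_k\to0$ in probability. For $k\ge K$ there is a point $\bar\theta_k$ on the query segment such that*
$$
\hat g_k=\zeta_k+\frac{\varepsilon_km_k}{2c_k},\qquad \zeta_k=(\Delta_k^\top g_k+c_k^2\rho_k)\,m_k,\qquad \rho_k=\tfrac16L^{(3)}(\bar\theta_k)\Delta_k^{\otimes3}. \tag{2}
$$
*Moreover, $\mathbb E_k[\varepsilon_km_k]=0$, $\ \mathbb E_k\|\varepsilon_km_k\|^p\le C$, $\ \beta_k=c_k^2\,\mathbb E_k[\rho_km_k]$, and*
$$
\|\beta_k\|\le Cc_k^2,\qquad \mathbb E_k\|\zeta_k\|^2\le C(\|g_k\|^2+1),\qquad \mathbb E_k\|\hat g_k\|^2\le C(\|g_k\|^2+c_k^{-2}). \tag{3}
$$

### 3.2. Almost Sure Convergence

Either one of the next two assumptions suffices.

**Assumption A.4 (Bounded iterates and ODE condition).** The point $\theta^*$ is an asymptotically stable equilibrium of $\dot x=-g(x)$, with domain of attraction $D(\theta^*)$. Almost surely, the sequence $(\theta_k)$ is bounded and visits some compact subset of $D(\theta^*)$ infinitely often.

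**Assumption A.4′ (Unique minimum).** The sublevel sets of $L$ are bounded. Outside each ball centered at $\theta^*$, both $L-L(\theta^*)$ and $\|g\|$ have a positive infimum. Almost surely, $H$ exists and $\|H\|\le C$ on the steps with $k\ge K$.

The gains are exactly those allowed in [14, Theorem 3].

**Assumption A.5 (Stepsize).** $a_k=ak^{-\alpha}$ and $c_k=ck^{-\gamma}$, where $a,c>0$, $\ \tfrac12<\alpha\le1$, $\ 0<\gamma<\alpha-\tfrac12$ and $\alpha\le6\gamma$.

With $\eta_k=a_k^2/c_k^2$, these inequalities give
$$
\sum_k a_k=\infty,\qquad \sum_k\eta_k<\infty,\qquad a_kc_k^4\le C\eta_k. \tag{4}
$$

**Lemma 2 (Descent).** *Assume A.1–A.3 and A.5. Let $Q\subset\mathbb R^d$ be closed. Let $V:\mathbb R^d\to\mathbb R$ be differentiable and bounded below, with $\|\nabla V-g\|\le\frac12\|g\|$ on $Q$ and $\|\nabla^2V\|\le C$ on the steps with $k\ge K$. Then, almost surely on the event $\{\theta_k\in Q\text{ for all }k\ge K\}$, the sequence $V(\theta_k)$ has a finite limit and $\liminf\|g_k\|=0$.*

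**Theorem 1 (Almost sure convergence).** *Under A.1–A.3, A.5, and either A.4 or A.4′, we have $\theta_k\to\theta^*$ almost surely.*

**Discussion on A.1–A.4′.** We have made three conventions of [14] explicit.

- Its derivative bounds hold on unspecified neighborhoods of the iterates. Its proofs expand $L$ along the query segments and, under A.4′, along the steps, and they use smoothness at the limit of the iterates. We therefore require the neighborhoods to cover these sets. The clauses about $U$ are automatic when $L\in C^3(\mathbb R^d)$, and no global derivative bound is imposed.
- "Iterate boundedness" means $\sup_k\|\theta_k\|<\infty$, as in [9] and in the proof of [14, Theorem 1′].
- Moments are conditional on the history. For the noise this agrees with conditioning on $(\theta_k,\Delta_k)$, because $\omega_k^\pm$ are fresh samples.

We do not need $m_k(\cdot)$ to be odd, or $\Delta_k$ to be independent of $\theta_k$.

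### 3.3. Asymptotic Normality

Let $\sigma^2=\operatorname{Var}[\ell(\theta^*,\omega)]$ and $\nu_k=\mathbb E[\varepsilon_k^2\mid\mathcal F_k,\Delta_k]$. The parameters of the limit law are specified by three limits in probability, whose right sides are deterministic:
$$
\nu_k\to2\sigma^2, \tag{5a}
$$
$$
\mathbb E_k[m_km_k^\top]\to M, \tag{5b}
$$
$$
\mathbb E_k\big[L^{(3)}(\theta^*)\Delta_k^{\otimes3}\,m_k\big]\to \mathbb E\big[L^{(3)}(\theta^*)\Delta^{\otimes3}\,m(\Delta)\big]\qquad\text{(needed only if }\alpha=6\gamma). \tag{5c}
$$
Here $\Delta$ and $m$ are the limiting perturbation and map. The proof in [14] uses these same limits, with $M=\Sigma$. Put $\tau=\alpha-2\gamma$ and $\tau_+=\tau\,\mathbb I_{\{\alpha=1\}}$.

**Theorem 2 (Asymptotic normality; [14, Theorem 3]).** *Assume the hypotheses of Theorem 1 and (5). Let $a>\tau_+/[2\lambda_{\min}(H(\theta^*))]$, so that $A=aH(\theta^*)-\frac{\tau_+}2I\succ0$. Then*
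$$
k^{\tau/2}(\theta_k-\theta^*)\xrightarrow{\ \rm dist.\ }\mathcal N(\mu,B),\qquad A\mu=t,\qquad AB+BA=S,
$$
*where*
$$
t=-\frac{ac^2}{6}\,\mathbb I_{\{\alpha=6\gamma\}}\,\mathbb E\big[L^{(3)}(\theta^*)\Delta^{\otimes3}m(\Delta)\big],\qquad S=\frac{a^2\sigma^2}{2c^2}\,M .
$$

**Discussion on (5).** These limits are not among the numbered assumptions of [14], but its statement depends on them.

- Limit (5a) is Remark 2 of [14], to which the theorem there refers. By Lemma 1 and Theorem 1, it holds whenever $\operatorname{Var}[\ell(\cdot,\omega)]$ is continuous at $\theta^*$. It cannot simply be dropped. If $\Delta_k$ has a density, altering the noise at the single point $\theta^*$ changes $\sigma^2$ but not the law of the iterates.
- Limit (5b) holds automatically, with $M=\Sigma$, when $m_k(\Delta)=\Sigma_k\Delta$. This covers every randomized scheme named in [14, Sect. 1.1], including HARP. For other maps, the $\Sigma$ printed there must be replaced by $M$. For example, take $d=1$, $\Delta$ uniform on $\{\pm1,\pm2\}$ and $m(\Delta)=1/\Delta$. Then $\Sigma=2/5$, whereas $M=5/8$.
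- Limit (5c) gives the formula for $t$ its meaning, since a covariance does not determine higher moments. It holds for HARP when $\Delta_k=\Sigma_k^{-1/2}x_k$, where the $x_k$ are fresh draws from a fixed law.

The probabilistic part of Theorem 2 is the following version of Fabian's theorem. We require the recursion to hold only eventually on each path, which makes localization immediate.

**Lemma 3 (Linear recursion).** *Let $h_k>0$, $h_k\to0$ and $\sum h_k=\infty$. Let $A\succ0$ be symmetric, and put $\lambda=\lambda_{\min}(A)/2$. For $k\ge K$, let $A_k,t_k$ be $\mathcal F_k$-measurable and $v_k$ be $\mathcal F_{k+1}$-measurable. Suppose that, for deterministic $t$ and $S$:*

*(i) $\|A_k-A\|\le\lambda$, $\ \|t_k\|\le C$, and $(A_k,t_k)\to(A,t)$ in probability;*

*(ii) $\mathbb E_kv_k=0$, the variables $\|v_k\|^2$ are uniformly integrable, and $\mathbb E_k[v_kv_k^\top]\to S$ in $L^1$.*

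*If, almost surely,*
$$
z_{k+1}=(I-h_kA_k)z_k+h_kt_k+\sqrt{h_k}\,v_k \tag{6}
$$
*for all $k$ beyond some random index, then $z_k\to\mathcal N(A^{-1}t,B)$ in distribution. Here $B=\int_0^\infty e^{-sA}Se^{-sA}\,ds$ is the solution of $AB+BA=S$.*

### 3.4. Comparison Between This Proof and Earlier Ones

The last three rows refer to Fabian's argument as presented in [11, Sect. 2].

| Task | Earlier proofs | This proof |
|---|---|---|
| Convergence under A.4 | Interpolation, compactness in path space and ODE stability [9] | Lemma 2 with two explicit test functions |
| Convergence under A.4′ | A separate argument [14] | The same Lemma 2 |
| From $\liminf\lVert g_k\rVert=0$ to $g_k\to0$ | Excursion analysis [1, 10] | Subtraction of two convergent sequences |
| Localization | Egorov's theorem and a family of approximating processes | One restart of (6) |
| Random coefficients | A constant-coefficient process and a recursion for the difference | One Cauchy–Schwarz inequality |
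| Identifying the limit | An auxiliary sequence of functions, Chung's lemma and a Gaussian special case | One telescoping sum |

## 4. Concluding Remarks

The proof shows which hypotheses matter. The ODE condition in A.4 is used only to know that $\theta^*$ is the sole critical point in $D(\theta^*)$. The restriction $\alpha\le6\gamma$ keeps the rescaled bias bounded, and by (4) it also makes the bias summable in the descent inequality. This second effect is why the ODE method can be avoided.

Our target has been [14, Theorem 3], over its whole range of gains and under both of its stability assumptions. We have not revisited almost sure convergence outside that theorem's hypotheses, the consistency of the Hessian estimate, or the common-random-number variant. None of them is used here.

## Appendix A. Proofs

We use two textbook theorems. A supermartingale that is bounded below has a finite limit almost surely (Doob). Pointwise convergence of characteristic functions to that of a probability law implies convergence in distribution (Lévy).

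Translate so that $\theta^*=0$. Either of A.4 and A.4′ gives $g(0)=0$. Since $H(0)\succ0$, we can then fix $r>0$ such that
$$
\|\theta\|\le r\quad\Longrightarrow\quad\theta\in U\ \text{ and }\ \|\theta\|\le C\|g(\theta)\|. \tag{7}
$$

### Proof of Lemma 1

We have $\mathbb E_k\|c_k\Delta_k\|^2=c_k^2\operatorname{tr}\Sigma_k^{-1}\to0$ in probability. The conditional Markov inequality and bounded convergence give $c_k\Delta_k\to0$ in probability.

Identity (2) is the central-difference form of Taylor's formula for $s\mapsto L(\theta_k+s\Delta_k)$ on $[-c_k,c_k]$. The two claims on $\varepsilon_km_k$ follow by conditioning first on $(\mathcal F_k,\Delta_k)$. Together with $\mathbb E_k[m_k\Delta_k^\top]=I$, they give the formula for $\beta_k$. Finally, (3) follows from
$$
|\rho_k|\le C\|\Delta_k\|^3,\qquad \|\Delta_k\|^2\le1+\|\Delta_k\|^6,\qquad \mathbb E_k\big[(1+\|\Delta_k\|^6)\|m_k\|^2\big]\le C. \qquad\blacksquare
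$$

### Proof of Lemma 2

On $Q$ we have $\nabla V^\top g\ge\frac12\|g\|^2$ and $\|\nabla V\|\le2\|g\|$. On $\{\theta_k\in Q\}$, Taylor's formula and (3) therefore give
$$
\begin{aligned}
\mathbb E_kV(\theta_{k+1})&\le V(\theta_k)-\tfrac12a_k\|g_k\|^2+Ca_kc_k^2\|g_k\|+Ca_k^2\|g_k\|^2+C\eta_k\\
&\le V(\theta_k)-\tfrac14a_k\|g_k\|^2+C'\eta_k
\end{aligned}
$$
for all $k\ge n$, where $n\ge K$ is deterministic. The second line uses $Cc_k^2\|g_k\|\le\frac18\|g_k\|^2+2C^2c_k^4$, then (4) and $Ca_k\le\frac18$.

Stop the process
$$
V(\theta_k)+\sum_{j=n}^{k-1}\big(\tfrac14a_j\|g_j\|^2-C'\eta_j\big),\qquad k\ge n,
$$
at the first $k\ge n$ with $\theta_k\notin Q$. The stopped process is bounded below. It is a supermartingale on each of the $\mathcal F_n$-events $\{V(\theta_n)\le N\}$, $N\in\mathbb N$, so it converges almost surely.

On the event in the statement, it is never stopped. Since $V$ is bounded below and $\sum\eta_j<\infty$, we get $\sum a_j\|g_j\|^2<\infty$ there, and hence $V(\theta_k)$ converges. As $\sum a_j=\infty$, we also get $\liminf\|g_k\|=0$. $\blacksquare$

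### Proof of Theorem 1

*Under A.4′.* Apply Lemma 2 with $V=L$ and $Q=\mathbb R^d$. Along a subsequence $g_k\to0$, and so $\theta_k\to0$ along it. The limit of $L(\theta_k)$ is therefore $L(0)$, which forces $\theta_k\to0$.

*Under A.4.* Almost surely, the closure of $\{\theta_k:k\ge K\}$ is a compact subset of $U$. It then lies in one of the countably many compact sets $\{\theta:\|\theta\|\le j,\ \operatorname{dist}(\theta,U^c)\ge1/j\}$. Fix one such set $Q$, and work on the event that $\theta_k\in Q$ for all $k\ge K$. Let $\chi$ be smooth, compactly supported in $U$, and equal to $1$ near $Q$.

Suppose $f$ is a compactly supported $C^2$ function with $\|\nabla f\|\le C\|g\|$ on $Q$. Lemma 2 applies to $\chi L$, and also to $\chi L+sf$ for small $s>0$. Subtracting, we see that $f(\theta_k)$ converges almost surely. We use this twice.

First take $f=\chi\|g\|^2$, whose gradient on $Q$ is $2Hg$. Then $\|g_k\|$ converges, and its limit is $0$ by Lemma 2. By A.4, the iterates have a limit point in $D(0)$. The gradient vanishes at this point, so the ODE solution started there is constant. The point must therefore be $0$.

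Next take $f(\theta)=\big(\max\{r^2-\|\theta\|^2,0\}\big)^3$, which qualifies by (7). Since $0$ is a limit point of the iterates, the limit of $f(\theta_k)$ is $f(0)=r^6$. This says that $\theta_k\to0$. $\blacksquare$

### Proof of Lemma 3

Let $\mu=A^{-1}t$. Replacing $z_k$ by $z_k-\mu$ and $t_k$ by $t_k-A_k\mu$, we may assume $t=0$.

*Restart.* Fix $n\ge K$ such that $h_k\|A\|\le1$ for all $k\ge n$. For these $k$, both $I-h_kA$ and $I-h_kA_k$ have norm at most $1-\lambda h_k$. Since $\sum h_k=\infty$, the difference of two sequences that eventually obey (6) tends to zero on each path. We may therefore assume that $z_n=0$ and that (6) holds for every $k\ge n$. In particular, $z_k$ is $\mathcal F_k$-measurable.

Using $\mathbb E_kv_k=0$ and then convexity of the square,
$$
\mathbb E\|z_{k+1}\|^2\le\mathbb E\big[\big((1-\lambda h_k)\|z_k\|+Ch_k\big)^2\big]+h_k\mathbb E\|v_k\|^2\le(1-\lambda h_k)\,\mathbb E\|z_k\|^2+C'h_k .
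$$
By induction, $\mathbb E\|z_k\|^2\le C'/\lambda$. Put $e_k=(A-A_k)z_k+t_k$. By (i), Cauchy–Schwarz and bounded convergence,
$$
z_{k+1}=(I-h_kA)z_k+\sqrt{h_k}\,v_k+h_ke_k,\qquad \mathbb E\|e_k\|\to0. \tag{8}
$$

*One step.* Fix $R>0$. All error terms below are uniform in $\|u\|\le R$. The inequality $|e^{iy}-1-iy+y^2/2|\le\min(y^2,|y|^3)$ and $\mathbb E_kv_k=0$ give
$$
\begin{aligned}
&\mathbb E\Big|\mathbb E_ke^{i\sqrt{h_k}\,u^\top v_k}-1+\tfrac12h_ku^\top Su\Big|\\
&\qquad\le h_k\|u\|^2\Big(\mathbb E\big[\|v_k\|^2\min(1,R\sqrt{h_k}\|v_k\|)\big]+\mathbb E\big\|\mathbb E_k[v_kv_k^\top]-S\big\|\Big).
\end{aligned}
$$
Both terms in the large parentheses tend to zero by (ii). Writing $u'=(I-h_kA)u$, we conclude from (8) that
$$
\mathbb Ee^{iu^\top z_{k+1}}=\big(1-\tfrac12h_ku^\top Su\big)\,\mathbb Ee^{iu'^\top z_k}+o(h_k)\|u\|. \tag{9}
$$
Because $AB+BA=S$, we have $u'^\top Bu'=u^\top Bu-h_ku^\top Su+h_k^2u^\top ABAu$. Hence
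$$
e^{u^\top Bu/2}\big(1-\tfrac12h_ku^\top Su\big)=e^{u'^\top Bu'/2}+O(h_k^2)\|u\| .
$$
Define $\Phi_k(u)=e^{u^\top Bu/2}\,\mathbb Ee^{iu^\top z_k}$. Multiply (9) by $e^{u^\top Bu/2}$ and use $\lambda h_k\|u\|\le\|u\|-\|u'\|$. This yields numbers $\delta_k\to0$ such that
$$
|\Phi_{k+1}(u)-\Phi_k(u')|\le\delta_k\big(\|u\|-\|u'\|\big)\qquad\text{for all }\|u\|\le R. \tag{10}
$$

*Telescoping.* Given $\|u\|\le R$ and $N>j\ge n$, set $u_N=u$ and $u_k=(I-h_kA)u_{k+1}$ for $k=N-1,\dots,j$. All these vectors have norm at most $R$. Summing (10) gives
$$
|\Phi_N(u)-\Phi_j(u_j)|\le\sum_{k=j}^{N-1}\delta_k\big(\|u_{k+1}\|-\|u_k\|\big)\le R\,\sup_{k\ge j}\delta_k .
$$
Let $N\to\infty$ with $j$ fixed. Then $\|u_j\|\le R\prod_{k=j}^{N-1}(1-\lambda h_k)\to0$, so $\Phi_j(u_j)\to\Phi_j(0)=1$. Letting $j\to\infty$ afterwards shows that $\Phi_N(u)\to1$. Since $R$ was arbitrary, Lévy's theorem completes the proof. $\blacksquare$

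### Proof of Theorem 2

Put $z_k=k^{\tau/2}\theta_k$, $\ h_k=k^{-\alpha}$ and $q_k=(1+1/k)^{\tau/2}$. When $\|\theta_k\|\le r$, we have $g_k=H_k\theta_k$ with $H_k=\int_0^1H(s\theta_k)\,ds$. In that case, multiplying (1) by $(k+1)^{\tau/2}$ gives exactly (6), with
$$
A_k=aq_kH_k-\frac{q_k-1}{h_k}I,\qquad t_k=-aq_kk^{\tau/2}\beta_k,\qquad v_k=-aq_kk^{-\gamma}\xi_k .
$$
Since $(q_k-1)/h_k\to\tau_+/2$, Theorem 1 gives $A_k\to A$ almost surely. With $\lambda=\lambda_{\min}(A)/2$, the $\mathcal F_k$-event
$$
G_k=\{\|\theta_k\|\le r,\ \|A_k-A\|\le\lambda\}
$$
therefore occurs for all large $k$, almost surely. Off $G_k$, redefine $A_k=A$ and $v_k=0$. Then (6) still holds eventually, and $A_k$ satisfies (i). It remains to check $t_k$ and $v_k$.

*The bias.* By Lemma 1,
$$
t_k=-ac^2q_k\,k^{(\alpha-6\gamma)/2}\,\mathbb E_k[\rho_km_k].
$$
This is bounded, and it tends to $0$ if $\alpha<6\gamma$. Suppose $\alpha=6\gamma$, and write $\rho_k=\frac16L^{(3)}(0)\Delta_k^{\otimes3}+\kappa_k\|\Delta_k\|^3$, with $\kappa_k=0$ if $\Delta_k=0$. The variables $\kappa_k$ are bounded by A.1. They tend to $0$ in probability, because $\theta_k$ and $c_k\Delta_k$ do and $L^{(3)}$ is continuous at $0$. Thus
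$$
\mathbb E\big[|\kappa_k|\,\|\Delta_k\|^3\|m_k\|\big]\le C(\mathbb E\kappa_k^2)^{1/2}\to0,
$$
and (5c) gives $t_k\to t$ in probability. This proves (i).

*The noise.* Clearly $\mathbb E_kv_k=0$. Let $w_k=-\frac a{2c}\varepsilon_km_k$, so that $\mathbb E_k\|w_k\|^p\le C$ by Lemma 1. On $G_k$, the vector $g_k$ is bounded, and (2) gives
$$
v_k=q_kw_k-aq_kk^{-\gamma}(\zeta_k-\mathbb E_k\zeta_k).
$$
Hence, by (3),
$$
\mathbb E\|v_k-w_k\|^2\le C\big(\mathbb P(G_k^c)+(q_k-1)^2+k^{-2\gamma}\big)\to0 .
$$
So it suffices to check the other two conditions of (ii) for $w_k$. Uniform integrability holds because $p>2$. For the covariance,
$$
\mathbb E_k[w_kw_k^\top]=\frac{a^2\sigma^2}{2c^2}\,\mathbb E_k[m_km_k^\top]+\frac{a^2}{4c^2}\,\mathbb E_k\big[(\nu_k-2\sigma^2)\,m_km_k^\top\big].
$$
The first term is bounded, so it tends to $S$ in $L^1$ by (5b). The second tends to $0$ in $L^1$ by (5a) and Hölder's inequality, since $\nu_k\le C$ and $\mathbb E\|m_k\|^p\le C$. This proves (ii), and Lemma 3 gives the theorem. $\blacksquare$
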